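\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{IID SGD Under Power-Law Spectra:\\
A Short Proof Without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Sa, Ahle, Bulatov and R\'e recently obtained the exact leading terms of the test and training loss of IID stochastic gradient descent (SGD) for least squares with a power-law spectral edge. Their argument assumes a fourth-moment (``near-Wick'') condition on the data and analyzes the singularities of a generating function. We make two contributions. (1) We give a short elementary proof of their theorem that needs no moment condition. It rests on one inequality, valid for every dataset: after $n$ epochs with step size $\eta$, the test losses of SGD and of full gradient descent differ by at most $1/((2-\eta)^2n)$. (2) With one further estimate, we extend the theorem from spectral exponents $\beta\in(0,1)$ to all $\beta>0$.
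\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

The learning curve of full gradient descent (GD) on least squares can be read off from the spectrum of the Gram matrix $H$. Each step multiplies the error by $I-\eta H$, so a direction with small eigenvalue $\lambda$ keeps a fraction of about $e^{-2\eta n\lambda}$ of its squared error after $n$ steps. If a fraction $Q\lambda^\beta$ of the eigenvalues lies below $\lambda$, averaging over directions gives the power law $Q\,\Gamma(\beta+1)(2\eta n)^{-\beta}$ \citep{velikanov2024tight}.

The main theorem of \citet[Section~3.2]{desa2026} says that $n$ epochs of IID-sampled SGD, with the normalized (Kaczmarz) update, give the same test loss, constant included. It also identifies the leading term of the training loss. The theorem assumes that $\beta\in(0,1)$ and that the fourth moments of the rows nearly factorize on the bottom of the spectrum.

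\begin{center}
\fbox{\parbox{0.92\linewidth}{We prove this theorem by comparing SGD directly with GD. The comparison takes a telescoping sum, a geometric sum and Chebyshev's sum inequality, and it holds for arbitrary data.}}
\end{center}

\paragraph{From solving the recursion to bounding the noise.}
The original argument uses the moment condition to approximate the second-moment recursion by a diagonal-plus-rank-one recursion. It solves the latter by the Sherman--Morrison formula and compares singularities to discard the noise term. Since the noise term is discarded in the end, an upper bound on it is enough. We show that it is always $O(1/n)$, which is negligible next to $n^{-\beta}$ for $\beta<1$.

\paragraph{Summary of results.}
Theorem~\ref{thm:main} is the theorem of De Sa et al.\ with the moment condition removed. It covers both losses, every $\eta\in(0,2)$ and the whole range $n=o(d^{1/\beta})$. Proposition~\ref{prop:compare} is the comparison behind it. Theorem~\ref{thm:allbeta} removes the restriction $\beta<1$.

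Section~\ref{sec:background} fixes the setting, Sections~\ref{sec:main} and~\ref{sec:allbeta} state the results, and Section~\ref{sec:discussion} compares the two proofs. The complete proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:compare} and~\ref{app:main}, which use only linear algebra and dominated convergence. Appendix~\ref{app:ext} contains the extensions.

\subsection{Related Work}

\paragraph{Exact SGD asymptotics.}
The statement we prove is due to \citet{desa2026}, as is the idea of reading the training loss off the decrement of the test loss. We know of no proof other than theirs. Earlier, \citet{velikanov2023view} used generating functions to obtain power-law constants under a spectral closure of the noise, and \citet{paquette2021sgd} derived a Volterra equation for the loss on high-dimensional random data.

\paragraph{Comparing SGD with its mean.}
Unrolling SGD around GD, as in \eqref{eq:unroll} below, is standard \citep{bach2013non,jin2019regularizing,zou2022risk}. \citet{berthier2020tight} find convergence exponents for noiseless SGD under a bound on $x^\top\Sigma^{-\alpha}x$, where $\Sigma$ is the feature covariance. Our estimate \eqref{eq:leverage} is a form of the classical fact that leverage scores are at most one, which is the case $\alpha=1$ of such a bound.

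\paragraph{Randomized Kaczmarz.}
The one-step decrease of the squared error underlies the analysis of \citet{strohmer2009randomized}. \citet{derezinski2026ai} write the expected residual as a difference of consecutive powers of the second-moment operator applied to $I$, and prove a worst-case last-iterate rate. Lemma~\ref{lem:mono} uses the same identity, but we do not need their theorem. What we add is the use of this monotonicity in Chebyshev's inequality, which yields Proposition~\ref{prop:compare}.

\paragraph{Classical asymptotic tools.}
Steps~2 and~3 of Appendix~\ref{app:main} adapt the textbook proofs of the Abelian theorem for Laplace transforms and of the monotone density theorem \citep[Section~1.7]{bingham1987regular}. We write them out because our spectrum varies with $d$.

\section{Background and Problem Setup}
\label{sec:background}

Let $X\in\R^{m\times d}$ have nonzero rows $x_1^\top,\dots,x_m^\top$, and put $u_i:=x_i/\|x_i\|$ and $H:=\frac1mX^\top X$. Fix $\eta\in(0,2)$ and draw $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,m\}$. The error of SGD on a consistent system and its second-moment matrix evolve by
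\[
w_{k+1}=(I-\eta u_{i_k}u_{i_k}^\top)\,w_k,
\qquad
S_{k+1}=(I-\eta u_{i_k}u_{i_k}^\top)\,S_k\,(I-\eta u_{i_k}u_{i_k}^\top),
\quad S_0=I.
\]
An epoch is $m$ updates. For an isotropic unit initial error, the expected losses after $t$ updates are
\[
f_t:=\frac1d\,\E\Tr(S_t)\quad\text{(test)},
\qquad
r_t:=\frac1d\,\E\Tr(HS_t)\quad\text{(training)}.
\]
The constants of \citet{desa2026} refer to the normalization used in their Appendix~B,
\begin{equation}\label{eq:norm}
m=d,\qquad \|x_i\|^2=d\quad\text{for all }i.
\end{equation}
We adopt it as well, and relax it in Remark~\ref{rem:scope}.

\subsection{Background: The Spectral Condition}

Consider one dataset for each $d$, and let $\rho=\rho_d$ be the empirical spectral distribution of $H$. Its distribution function jumps by multiples of $1/d$, so the edge law can only concern intervals that contain many eigenvalues.

\begin{assumption}[Power-Law Left Edge]\label{ass:edge}
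There are $Q,\beta>0$ such that $F_d(\lambda):=\rho((0,\lambda])$ satisfies
\[
F_d(\lambda)=Q\lambda^\beta(1+o(1))\qquad\text{as }\lambda\to0\text{ with }d\lambda^\beta\to\infty.
\]
That is, for every $\varepsilon>0$ there is a $K$ such that $|F_d(\lambda)/(Q\lambda^\beta)-1|\le\varepsilon$ whenever $K/d\le\lambda^\beta\le1/K$.
\end{assumption}

No generality is lost by making the hypothesis precise in this way: Appendix~\ref{app:converse} shows that the conclusion of the theorem implies it.

\subsection{Notation}

Write $\E_u$ for the average over $u\in\{u_1,\dots,u_m\}$ and $\preceq$ for the positive semidefinite order. The norm of a matrix is its operator norm. We use:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\tau:=\eta(2-\eta)>0$;
\item $A:=\E_u[uu^\top]$, so that $0\preceq A\preceq I$, and $H=mA$ under \eqref{eq:norm};
\item $P:=I-\eta A$ for the mean update, which is a step of full GD;
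\item $g_t:=\frac1d\Tr(P^{2t})$ for the test loss after $t$ such steps;
\item $M_k:=\E[S_k]=\Phi^k(I)$, where $\Phi(M):=\E_u[(I-\eta uu^\top)M(I-\eta uu^\top)]$;
\item $\rho_0:=\rho(\{0\})=\frac1d\dim\ker H$.
\end{itemize}

\section{Main Result I: IID SGD Without a Moment Condition}
\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}[IID SGD Under a Power-Law Edge]\label{thm:main}
Suppose that \eqref{eq:norm} and Assumption~\ref{ass:edge} hold with $\beta\in(0,1)$, and fix $\eta\in(0,2)$. As $d,n\to\infty$ with $n=o(d^{1/\beta})$,
\begin{align}
\frac1d\,\E\Tr(S_{mn})&=\rho_0+Q\,\Gamma(\beta+1)\,(2\eta n)^{-\beta}\,(1+o(1)),\label{eq:test}\\
\frac1d\,\E\Tr(HS_{mn})&=\frac{\beta}{\eta(2-\eta)}\,Q\,\Gamma(\beta+1)\,(2\eta)^{-\beta}\,n^{-(\beta+1)}\,(1+o(1)).\label{eq:train}
\end{align}
\end{theorem}

When $X$ is invertible, $\rho_0=0$ and these are the formulas of \citet{desa2026}. In general the term $\rho_0$ must be present, because SGD never changes the component of the error in $\ker H$.

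\begin{remark}[Other normalizations and random data]\label{rem:scope}
Condition \eqref{eq:norm} can be weakened to $m/d\to\gamma\in(0,\infty)$ and $\max_i\bigl|\|x_i\|^2/d-1\bigr|\to0$. The power-law terms in \eqref{eq:test} and \eqref{eq:train} then gain factors $\gamma^{-\beta}$ and $\gamma^{-\beta-1}$. The theorem also holds for random $X$, with $\rho$ the expected spectral distribution and the losses averaged over $X$. See Appendix~\ref{app:scope}.
\end{remark}

\subsection{Comparison With Gradient Descent: The Technical Engine}

The next two statements hold for every dataset, with no assumption on $m$, $d$, the row norms or the spectrum.

\begin{lemma}[Monotonicity]\label{lem:mono}
For all $k\ge0$, we have $0\preceq M_{k+1}\preceq M_k$ and $\Tr M_k-\Tr M_{k+1}=\tau\Tr(AM_k)$.
\end{lemma}

\begin{proposition}[SGD Tracks GD]\label{prop:compare}
For all $t\ge1$,
\[
0\;\le\;f_t-g_t\;\le\;\frac{m}{(2-\eta)^2\,t}.
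\]
\end{proposition}

\paragraph{Why fourth moments do not matter.}
The noise injected by a row $u$ at step $k$ has size $u^\top M_ku$, and a fraction $u^\top P^{2(t-1-k)}u$ of it survives until step $t$. The average of this product over $u$ is a fourth moment. But the first factor decreases in $k$ and the second increases. The sum of the products is therefore at most $1/t$ times the product of the two sums. The second sum is at most $m/\tau$ for \emph{every} row. What remains to be averaged is a second moment, and it telescopes.

\section{Main Result II: Every Spectral Exponent}
\label{sec:allbeta}

For $\beta\ge1$ an error of order $1/n$ is no longer negligible. The additive bound can, however, be replaced by a relative one.

\begin{theorem}[All Exponents]\label{thm:allbeta}
For every dataset and all $t\ge1$,
\begin{equation}\label{eq:relative}
0\;\le\;f_t-g_t\;\le\;\frac{8m}{(2-\eta)^2\,t}\,\bigl(f_{\lfloor t/4\rfloor}-\rho_0\bigr).
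\end{equation}
Consequently, Theorem~\ref{thm:main} holds for every $\beta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:allbeta}. Theorem~\ref{thm:main} does not depend on it.

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of Contributions}

Table~\ref{tab:compare} lists what becomes of each stage of the original argument. The last row also supplies a justification that the original leaves implicit. The asymptotics of a sequence do not in general determine those of its differences. Here they do, because Lemma~\ref{lem:mono} makes the training loss monotone.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.47\linewidth}p{0.44\linewidth}}
\toprule
\textbf{\citet{desa2026}} & \textbf{This paper}\\
\midrule
Near-Wick condition on an edge window & Not needed\\
Approximate diagonal-plus-rank-one recursion & Not needed\\
Generating function, Sherman--Morrison formula and singularity analysis & Chebyshev's sum inequality and two explicit sums\\
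Laplace estimate with five error terms & Dominated convergence\\
Differencing the test-loss asymptotic & Two difference quotients\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}, stage by stage.}
\label{tab:compare}
\end{table}

\subsection{Limitations}

\begin{enumerate}
\item \textbf{IID sampling.} We use the independence of successive updates. We do not treat the separate Gaussian results of \citet{desa2026} on shuffle-once and FlipFlop, or their shuffling conjecture.
\item \textbf{Isotropic initialization.} Lemma~\ref{lem:mono} relies on $M_0=I$.
\item \textbf{Many epochs.} Proposition~\ref{prop:compare} is informative when $t\gg m$. It does not address single-pass training.
\end{enumerate}

\subsection{Open Problems}

When $m\asymp d$, the spectrum alone fixes the leading terms of both losses. Which further statistics of the rows determine the next term? It would also be useful to have an analogue of Proposition~\ref{prop:compare} for random reshuffling, where epochs are independent but single updates are not.

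\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2013)]{bach2013non}
F.~Bach and E.~Moulines.
Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Berthier et~al.(2020)]{berthier2020tight}
R.~Berthier, F.~Bach, and P.~Gaillard.
Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.08212.

\bibitem[Bingham et~al.(1987)]{bingham1987regular}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[De~Sa et~al.(2026)]{desa2026}
C.~De~Sa, T.~D. Ahle, Y.~Bulatov, and C.~R\'e.
Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis.
arXiv:2609.36271, 2026.

\bibitem[Derezi\'nski and Dong(2026)]{derezinski2026ai}
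M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem[Feller(1971)]{feller1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[Gower(2016)]{gower2016sketch}
R.~M. Gower.
Sketch and project: Randomized iterative methods for linear systems and inverting matrices.
arXiv:1612.06013, 2016.

\bibitem[Jin and Lu(2019)]{jin2019regularizing}
B.~Jin and X.~Lu.
On the regularizing property of stochastic gradient descent.
\emph{Inverse Problems}, 35, 2019. arXiv:1805.10470.

\bibitem[Nesterov(2012)]{nesterov2012efficiency}
Yu.~Nesterov.
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM Journal on Optimization}, 22(2):341--362, 2012.

\bibitem[Paquette et~al.(2021)]{paquette2021sgd}
C.~Paquette, K.~Lee, F.~Pedregosa, and E.~Paquette.
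SGD in the large: Average-case analysis, asymptotics, and stepsize criticality.
In \emph{Conference on Learning Theory}, 2021. arXiv:2102.04396.

\bibitem[Strohmer and Vershynin(2009)]{strohmer2009randomized}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{Journal of Fourier Analysis and Applications}, 15(2):262--278, 2009.

\bibitem[Velikanov et~al.(2023)]{velikanov2023view}
M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky.
A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta.
In \emph{International Conference on Learning Representations}, 2023. arXiv:2206.11124.

\bibitem[Velikanov and Yarotsky(2024)]{velikanov2024tight}
M.~Velikanov and D.~Yarotsky.
Tight convergence rate bounds for optimization under power law spectral conditions.
\emph{Journal of Machine Learning Research}, 25, 2024.

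\bibitem[Zou et~al.(2022)]{zou2022risk}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade.
Risk bounds of multi-pass SGD for least squares in the interpolation regime.
arXiv:2203.03159, 2022.

\end{thebibliography}

\appendix

\section{Proofs of the Comparison Inequalities}
\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For a unit vector $u$ we have $(I-\eta uu^\top)^2=I-\tau uu^\top$. Hence $\Phi(I)=I-\tau A$ and $\Tr\Phi(M)=\Tr M-\tau\Tr(AM)$. The linear map $\Phi$ preserves positive semidefiniteness, so $M_k\succeq0$ and $M_k-M_{k+1}=\tau\,\Phi^k(A)\succeq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
For $u\in\{u_1,\dots,u_m\}$, put
\[
a_k=a_k(u):=u^\top P^{2k}u,\qquad b_k=b_k(u):=u^\top M_ku.
\]
Since $A^2\preceq A$, we have $0\preceq P^2\preceq I-\tau A$. By this and Lemma~\ref{lem:mono}, both sequences are nonnegative and nonincreasing.

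\medskip\noindent\textbf{Step 1: Unroll around GD.}
Write $I-\eta uu^\top=P-\eta D$, where $D:=uu^\top-A$ has mean zero. Then $M_{k+1}=PM_kP+\eta^2N_k$, where
\[
0\;\preceq\;N_k:=\E_u[DM_kD]=\E_u[b_k\,uu^\top]-AM_kA\;\preceq\;\E_u[b_k\,uu^\top].
\]
Iterating from $M_0=I$ gives
\begin{equation}\label{eq:unroll}
M_t=P^{2t}+\eta^2\sum_{k<t}P^{t-1-k}N_kP^{t-1-k},
\end{equation}
and taking traces gives
\begin{equation}\label{eq:conv}
0\;\le\;f_t-g_t\;\le\;\frac{\eta^2}{d}\,\E_u\sum_{k<t}a_{t-1-k}\,b_k.
\end{equation}

\noindent\textbf{Step 2: Sum each sequence.}
Since $\E_u b_k=\Tr(AM_k)$, the trace identity in Lemma~\ref{lem:mono} telescopes:
\begin{equation}\label{eq:telescope}
\E_u\sum_{k<t}b_k=\frac{\Tr M_0-\Tr M_t}{\tau}\le\frac d\tau.
\end{equation}
The matrix $W:=\sum_{k<t}P^{2k}\succeq0$ is a polynomial in $A$, so $\tau AW\preceq(I-P^2)W=I-P^{2t}\preceq I$. Each row satisfies $uu^\top\preceq\sum_iu_iu_i^\top=mA$. Therefore, for each row,
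\begin{equation}\label{eq:leverage}
\sum_{k<t}a_k=u^\top Wu=\|W^{1/2}uu^\top W^{1/2}\|\le m\,\|AW\|\le\frac m\tau.
\end{equation}

\noindent\textbf{Step 3: Decouple.}
By monotonicity, $(a_{t-1-k}-a_{t-1-l})(b_k-b_l)\le0$ for all $k,l<t$. Summing over $k$ and $l$ gives Chebyshev's sum inequality,
\[
\sum_{k<t}a_{t-1-k}\,b_k\le\frac1t\Bigl(\sum_{k<t}a_k\Bigr)\Bigl(\sum_{k<t}b_k\Bigr).
\]
Insert this in \eqref{eq:conv}, then apply \eqref{eq:leverage} and \eqref{eq:telescope}:
\[
f_t-g_t\le\frac{\eta^2}{dt}\cdot\frac m\tau\cdot\frac d\tau=\frac{m}{(2-\eta)^2\,t}.\qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s:=t/m$ be the time in epochs, not necessarily an integer. Call a sequence $t=t_d$ \emph{subcritical} if $s\to\infty$ and $s^\beta=o(d)$. Put
\[
C:=Q\,\Gamma(\beta+1)(2\eta)^{-\beta},
\qquad
L(s):=\int_{(0,\infty)}e^{-2\eta s\lambda}\,d\rho(\lambda).
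\]

\noindent\textbf{Step 1: Reduce to a Laplace transform.}
Uniformly in $x\in[0,\eta]$, we have $(1-x)^{2t}=e^{-2tx}+O(1/t)$. Indeed, for $x\le1$, the bounds $e^{-x}(1-x^2)\le1-x\le e^{-x}$ and Bernoulli's inequality give
\[
0\le e^{-2tx}-(1-x)^{2t}\le2tx^2e^{-2tx}\le 1/t.
\]
For $1<x\le\eta$, both terms are at most $\max\{e^{-1},\eta-1\}^{2t}$. Apply this to the eigenvalues of $\eta A=\eta H/m$, and then use Proposition~\ref{prop:compare}:
\begin{equation}\label{eq:laplace}
g_t=\rho_0+L(s)+O(1/t),
\qquad
f_t=\rho_0+L(s)+O(1/s).
\end{equation}
The implied constants depend only on $\eta$.

\medskip\noindent\textbf{Step 2: Test loss.}
Let $t$ be subcritical and put $\delta:=1/(2\eta s)$, so that $\delta\to0$ and $d\delta^\beta\to\infty$. Writing $e^{-\lambda/\delta}=\int_{\lambda/\delta}^\infty e^{-x}\,dx$ and exchanging the integrals gives
\[
\delta^{-\beta}L(s)=\int_0^\infty e^{-x}\,\delta^{-\beta}F_d(\delta x)\,dx.
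\]
By Assumption~\ref{ass:edge}, $\delta^{-\beta}F_d(\delta x)\to Qx^\beta$ for each $x>0$. Let $K$ be the constant of that assumption for $\varepsilon=1$, and put $K':=\max\{2Q,K\}$. Since $F_d\le1$, we have $F_d(\lambda)\le K'\lambda^\beta$ whenever $\lambda^\beta\ge K/d$. Thus, for large $d$ and all $x>0$,
\[
\delta^{-\beta}F_d(\delta x)\le\delta^{-\beta}F_d\bigl(\delta(1+x)\bigr)\le K'(1+x)^\beta.
\]
Dominated convergence gives $\delta^{-\beta}L(s)\to Q\,\Gamma(\beta+1)$, that is, $s^\beta L(s)\to C$. As $\beta<1$, \eqref{eq:laplace} now yields
\begin{equation}\label{eq:testgeneral}
s^\beta(f_t-\rho_0)\to C\qquad\text{for every subcritical }t.
\end{equation}
Taking $t=mn$ proves \eqref{eq:test}.

\medskip\noindent\textbf{Step 3: Training loss.}
By Lemma~\ref{lem:mono} and $H=mA$, the sequence $r_k$ is nonincreasing and $f_k-f_{k+1}=\tau r_k/m$. Hence, for $1\le h\le t$,
\begin{equation}\label{eq:sandwich}
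\frac mh\,(f_t-f_{t+h})\;\le\;\tau r_t\;\le\;\frac mh\,(f_{t-h}-f_t).
\end{equation}
Fix $\varepsilon\in(0,1)$, and take $t=mn$ and $h=\lfloor\varepsilon t\rfloor$. The sequences $t$ and $t\pm h$ are subcritical, and $mn/h\to1/\varepsilon$. Multiply \eqref{eq:sandwich} by $n^{\beta+1}$. By \eqref{eq:testgeneral}, its left and right sides then converge to
\[
C\,\frac{1-(1+\varepsilon)^{-\beta}}{\varepsilon}
\qquad\text{and}\qquad
C\,\frac{(1-\varepsilon)^{-\beta}-1}{\varepsilon}.
\]
Both tend to $C\beta$ as $\varepsilon\to0$. So $\tau n^{\beta+1}r_{mn}\to C\beta$, which is \eqref{eq:train}.
\end{proof}

\section{Extensions}
\label{app:ext}

\subsection{Other normalizations and random data}
\label{app:scope}

We justify Remark~\ref{rem:scope}. Appendix~\ref{app:main} uses \eqref{eq:norm} only through the identity $H=mA$, so in general it applies with $G:=mA$ in place of $H$. Since $H=\frac1m\sum_i\|x_i\|^2u_iu_i^\top$, the weaker normalization gives
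\[
(1-o(1))\,\gamma H\preceq G\preceq(1+o(1))\,\gamma H.
\]
By the min--max principle, the ordered eigenvalues obey the same inequalities. So $G$ has the same $\rho_0$ as $H$ and satisfies Assumption~\ref{ass:edge} with $Q\gamma^{-\beta}$ in place of $Q$. Also $\Tr(HM_t)=(1+o(1))\gamma^{-1}\Tr(GM_t)$. This gives the two stated factors.

For random $X$, note that \eqref{eq:laplace} and \eqref{eq:sandwich} are linear in $f$, $g$, $r$ and $\rho$, with constants that do not depend on $X$. They can be averaged over $X$, after which Steps~2 and~3 are unchanged. No independence between eigenvalues is required.

\subsection{The edge assumption is necessary}
\label{app:converse}

Assume \eqref{eq:norm} and $\beta\in(0,1)$, and suppose that \eqref{eq:test} holds whenever $n\to\infty$ and $n^\beta=o(d)$. Let $\lambda=\lambda_d\to0$ with $d\lambda^\beta\to\infty$. The measure with distribution function $x\mapsto\lambda^{-\beta}F_d(\lambda x)$ has Laplace transform $y\mapsto\lambda^{-\beta}L(y/(2\eta\lambda))$. Fix $y>0$ and put $n=\lfloor y/(2\eta\lambda)\rfloor$. The transform at $y$ lies between $\lambda^{-\beta}L(n+1)$ and $\lambda^{-\beta}L(n)$. Equation~\eqref{eq:laplace} uses no spectral assumption, and together with \eqref{eq:test} it shows that both bounds tend to $Q\,\Gamma(\beta+1)y^{-\beta}$. This is the Laplace transform of the measure with distribution function $Qx^\beta$.

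If the Laplace transforms of measures on $[0,\infty)$ converge at every $y>0$ to the finite transform of a measure $\mu$, then their distribution functions converge to that of $\mu$ at its continuity points \citep[Section~XIII.1, Theorem~2a]{feller1971}. At $x=1$ this gives $\lambda^{-\beta}F_d(\lambda)\to Q$, which is Assumption~\ref{ass:edge}.

\subsection{Every exponent: Proof of Theorem~\ref{thm:allbeta}}
\label{app:allbeta}

\begin{proof}
We keep the notation of Appendices~\ref{app:compare} and~\ref{app:main}.

\medskip\noindent\textbf{Step 1: The bound \eqref{eq:leverage} also holds for $b_k$.}
We use the known description of Kaczmarz as dual coordinate descent \citep[see][]{gower2016sketch}, with the distance potential familiar from \citet{nesterov2012efficiency}.

Start SGD at $w_0=u_i$. A product of IID symmetric matrices has the same law as its transpose, so $b_k(u_i)=\E\|w_k\|^2$. Let $U$ have rows $u_j^\top$. Then $w_k=U^\top c_k$, where $c_0:=e_i\in\R^m$ and $c_{k+1}:=c_k-\eta(u_{i_k}^\top w_k)e_{i_k}$. Using $c_k^\top Uw_k=\|w_k\|^2$, we get
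\begin{align*}
\E\|w_{k+1}\|^2&=\E\|w_k\|^2-\tau\,\E[w_k^\top Aw_k],\\
\E\|c_{k+1}\|^2&=\E\|c_k\|^2-\frac{2\eta}{m}\,\E\|w_k\|^2+\eta^2\,\E[w_k^\top Aw_k].
\end{align*}
Summing the first line gives $\sum_k\E[w_k^\top Aw_k]\le1/\tau$. Summing the second then gives
\[
\sum_{k\ge0}b_k(u_i)\le\frac{m}{2\eta}\Bigl(1+\frac{\eta^2}{\tau}\Bigr)=\frac m\tau.
\]

\noindent\textbf{Step 2: The relative bound.}
Put $h:=\lfloor t/4\rfloor$. By \eqref{eq:unroll}, $a_k\le b_k$. In each term of \eqref{eq:conv}, one of the indices $k$ and $t-1-k$ is at least $2h$. Monotonicity and Step~1 give
\[
\sum_{k<t}a_{t-1-k}\,b_k\le2\,b_{2h}\sum_{k\ge0}b_k\le\frac{2m}{\tau}\,b_{2h}.
\]
Next, $h+1\ge t/4$ and $f_k\ge g_k\ge\rho_0$ for all $k$, so Lemma~\ref{lem:mono} gives
\[
\frac t4\,\E_ub_{2h}\le\sum_{k=h}^{2h}\E_ub_k=\frac d\tau\,(f_h-f_{2h+1})\le\frac d\tau\,(f_h-\rho_0).
\]
Substituting both bounds in \eqref{eq:conv} proves \eqref{eq:relative}.

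\medskip\noindent\textbf{Step 3: Bootstrap.}
Assume \eqref{eq:norm} and Assumption~\ref{ass:edge}, and let $t$ be subcritical. The proof that $s^\beta L(s)\to C$ works for every $\beta>0$, and $1/t=1/(ds)=o(s^{-\beta})$. By \eqref{eq:laplace}, $s^\beta(g_t-\rho_0)\to C$.

We claim that $f_t-\rho_0=O(s^{-\beta}+s^{-j})$ for every integer $j\ge0$ and every subcritical $t$. For $j=0$ this holds because $f_t\le1$. Since $\lfloor t/4\rfloor$ is subcritical whenever $t$ is, \eqref{eq:relative} carries the claim from $j$ to $j+1$. Taking $j\ge\beta$ and applying \eqref{eq:relative} once more gives $f_t-g_t=O(s^{-\beta-1})$. This proves \eqref{eq:testgeneral}, and Step~3 of Appendix~\ref{app:main} applies unchanged.
\end{proof}

\end{document}
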